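# Selective Sampling from a Teacher with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Gentile and Sridharan (2012) bounded the regret and the number of queries of a selective sampling algorithm against an adaptive adversary, assuming that the expected label is linear in the instance. We show that their finite-dimensional bounds survive when the linear function is passed through an unknown link. For bi-Lipschitz links, we give a deterministic algorithm with essentially quadratic running time and the same dependence on the dimension and the margin. Its bounds have no explicit dependence on the horizon. A lower bound shows that the quadratic dependence of its leading query term on the condition number of the link is necessary. We then keep the query bound, up to logarithmic factors and in polynomial time, under a one-sided growth condition that allows jumps, dead zones and infinite slopes.

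**Keywords:** online learning, selective sampling, single-index models, defensive forecasting

## 1. Introduction

A learner that pays for labels must decide which ones it can do without. *Online selective sampling* turns this decision into a game. In each round an adversary picks an instance $\mathbf x_t\in\mathbb R^d$, and the learner predicts its label $y_t\in\{-1,+1\}$. The learner sees the label only if it queries a teacher. It wants both its regret $R_T$ and its number of queries $N_T$ to be small.

The main theorem of Dekel et al. (2012, Theorem 2) concerns a teacher whose expected label $\Delta_t$ equals $\mathbf u^\top\mathbf x_t$. Let $T_\varepsilon$ count the rounds with $|\Delta_t|\le\varepsilon$. With probability $1-\delta$, their algorithm satisfies, for all $\varepsilon>0$ and $T\ge3$,

$$R_T\le\varepsilon T_\varepsilon+O\Big(\frac{d\log T+\log(T/\delta)}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{d^2\log^2(T/\delta)}{\varepsilon^2}\Big).\tag{1}$$

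To see what linearity asks for, think of a person who marks messages as spam. It is plausible that this person becomes more reliable as a message moves away from the decision boundary. It is much less plausible that reliability grows along a straight line, or along any curve that we could write down beforehand. We therefore assume only that $\Delta_t=\sigma(\mathbf u^\top\mathbf x_t)$, where both $\mathbf u$ and the *link* $\sigma$ are unknown. Dekel et al. (2012, Section 5) ask for extensions to other label models, and a single algorithm of ours covers an infinite-dimensional family of them.

Learning $\sigma$ is a nonparametric problem, so one might expect powers of $T$ to replace the logarithms in (1). This does not happen. To certify the sign of $\Delta_t$, it suffices to resolve the link to a *relative* precision of about $1/\sqrt d$, which takes only about $\sqrt d$ additional parameters.

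Section 2 treats links whose slopes vary by at most a factor $\kappa$. We recover (1), with factors $\kappa$ and $\kappa^2$ in the two $O(\cdot)$ terms and with $d+\kappa^2\log T$ in place of $d$. We also show that a factor $\kappa^2$ in the number of queries cannot be avoided. Section 3 assumes only that $|\sigma|$ grows at least like a power of $|z|$, with no continuity or symmetry.

### 1.1 Related Work on Selective Sampling

The linear teacher was also studied by Cesa-Bianchi et al. (2009) and Orabona and Cesa-Bianchi (2011). Agarwal (2013) extended this line of work to multiclass generalized linear models with a known link. Gentile et al. (2022) treat linear and logistic teachers on an i.i.d. pool. The most general result we know of for adversarial instances is due to Sekhari et al. (2023), who reduce selective sampling to online regression over an arbitrary function class. We compare our bounds with theirs in Section 2.5.

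### 1.2 Related Work on Unknown Links

With i.i.d. data and all labels available, unknown monotone links can be handled by the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011). Gajjar et al. (2024) and In et al. (2026) study active regression with an unknown link. Their instances form a fixed pool, and their objective is a regression error.

We borrow several ideas. Correlating the residual $y-p$ of a forecast with $\mathbf u^\top\mathbf x-\sigma^{-1}(p)$ comes from omniprediction (Gopalan et al., 2023; Gollakota et al., 2023), and Hu et al. (2024) call this correlation the omnigap. We keep it small by defensive forecasting (Vovk et al., 2005), applied to a ridge-regression potential. Noarov and Roth (2026) give other second-order guarantees for defensive forecasts. Errors proportional to a gap appear in the bandit analysis of Liu et al. (2023). Section 3 uses the uncertainty weights of He et al. (2022) and a peeling scheme in the spirit of Blum et al. (1998).

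Our contribution is to turn these tools into a certificate for the sign of an unqueried label, and to prove the resulting bounds.

## 2. The Bi-Lipschitz Case

Section 2.1 defines the model and the tools shared by both of our algorithms. Sections 2.2 and 2.3 present and analyze the first algorithm. Section 2.4 gives a lower bound, and Section 2.5 compares the results with earlier ones.

### 2.1 Preliminaries and Notation

We assume $\|\mathbf x_t\|\le1$ and $\|\mathbf u\|\le1$. The adversary may know $\mathbf u$, $\sigma$ and the entire past. Let $\mathcal F_t$ be generated by everything that happens before $y_t$ is drawn. Then

$$\Delta_t=\mathbb E[y_t\mid\mathcal F_t]=\sigma(z_t),\qquad z_t=\mathbf u^\top\mathbf x_t,$$

where $\sigma:[-1,1]\to[-1,1]$ and $\sigma(0)=0$. Let $\hat y_t$ be the prediction and $Z_t\in\{0,1\}$ the query indicator, and define

$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_{t=1}^TZ_t,\qquad T_\varepsilon=\sum_{t=1}^T\mathbb 1\{|\Delta_t|\le\varepsilon\}.$$

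Each term of $R_T$ is the conditional error probability of $\hat y_t$ minus that of the Bayes prediction. We write $L_T=\log(N_T+2)$, $\operatorname{sgn}(0)=1$, $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$, and $|A|$ for the determinant. The constants in $O(\cdot)$ are absolute.

In this section we assume that, for a known $\kappa\ge1$ and an unknown $\mu>0$,

$$\frac\mu\kappa\le\frac{\sigma(z)-\sigma(z')}{z-z'}\le\mu\qquad\text{for all }z\ne z'.\tag{2}$$

The linear teacher has $\kappa=1$. The logistic teacher $\sigma(z)=\tanh(rz)$ has $\kappa=\cosh^2r$.

**Epochs.** Our algorithms run in epochs, each of which starts from scratch. An epoch has an integer parameter $\ell\ge1$ and a confidence level $\delta_\ell=2^{-\ell}\delta$. It ends after $n=2^\ell$ queries. Statements about an epoch hold at every moment in it, and $\sum_t$ without limits ranges over the rounds of the epoch that have been queried so far.

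**The grid.** Given $\rho>0$, let $m=\lceil\ell/\log(1+\rho)\rceil$ and define the *nodes*

$$a_{\pm i}=\pm\frac{(1+\rho)^i-1}{(1+\rho)^m-1},\qquad i=0,\dots,m.$$

They divide $[-1,1]$ into $2m$ *cells*, whose widths $h_i=a_i-a_{i-1}$ increase with $i\geq1$. Since $(1+\rho)^m-1\ge e^\ell-1\ge\sqrt n$, a cell containing $p$ has width $h(p)\le\rho(|p|+n^{-1/2})$. Consequently, for any collection of at most $n$ points $p_t$,

$$\sum_th(p_t)^2\le2\rho^2\Big(1+\sum_tp_t^2\Big),\qquad\text{and}\qquad m\le1+\ell(1+1/\rho).\tag{3}$$

**The forecaster.** The forecaster holds a matrix $A$, initially $I$, and a vector $\mathbf b$, initially $\mathbf 0$. In round $t$ it is given a continuous, piecewise linear, vector-valued map $\phi_t(\cdot)$ on $[-1,1]$. It forms $F(p)=\mathbf b^\top A^{-1}\phi_t(p)$ and outputs

$$p_t=\begin{cases}1&\text{if }F(1)\ge0,\\-1&\text{if }F(1)<0\text{ and }F(-1)\le0,\\\text{the smallest root of }F&\text{otherwise.}\end{cases}$$

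We abbreviate $\phi_t=\phi_t(p_t)$. If the label is queried, the forecaster adds $\phi_t\phi_t^\top$ to $A$ and $(y_t-p_t)\phi_t$ to $\mathbf b$. The following lemma is proved in Appendix A.

**Lemma 1** *If $\phi_t(\cdot)$ and $Z_t$ are $\mathcal F_t$-measurable, then with probability at least $1-\delta_\ell$, throughout the epoch and for all vectors $\theta$,*

$$\sum_t(\Delta_t-p_t)\,\theta^\top\phi_t\le3\sqrt{\log|A|+2\log(1/\delta_\ell)}\;\|\theta\|_A.$$

### 2.2 Algorithm

For $p\in[-1,1]$, let $\psi(p)\in\mathbb R^{2m}$ have one coordinate per cell. This coordinate is $\operatorname{sgn}(p)$ times the length of the part of the cell that lies between $0$ and $p$.

> **Algorithm 1: Link-Free Sampler (one epoch)**
>
> **input** $\kappa,\ \delta,\ \ell\ge2$
>
> **set** $\Gamma=4d\ell+900\kappa^2\ell^2+4\log(1/\delta_\ell)+10$, $\ \beta=18\kappa^2\Gamma$, $\ \rho=1/(9\kappa\sqrt\Gamma)$
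>
> **repeat** until $2^\ell$ labels have been queried:
> 1. Receive $\mathbf x_t$, and obtain $p_t$ from the forecaster with $\phi_t(p)=(\mathbf x_t,\psi(p))$.
> 2. Predict $\hat y_t=\operatorname{sgn}(p_t)$.
> 3. If $p_t^2\le\beta\|\phi_t\|_{A^{-1}}^2$, query $y_t$ and update the forecaster.

Let $G(\ell)=d\ell+\kappa^2\ell^2$, and let $\ell_0$ be the least integer $\ell\ge2$ with $G(\ell)\ge\log(1/\delta)$. The epochs use $\ell=\ell_0,2\ell_0,4\ell_0,\dots$.

The root of $F$ is found exactly by scanning the nodes, and $A^{-1}$ is maintained by rank-one updates. A round therefore takes $O((d+m)^2)=O(d^2+\kappa^2\ell^2\Gamma)$ arithmetic operations.

### 2.3 Analysis

We begin with the idea behind the query rule. The algorithm keeps no estimate of $\mathbf u$ or $\sigma$. However, the discrepancy $\mathbf u^\top\mathbf x_t-\sigma^{-1}(p_t)$ is, up to scaling and grid error, a fixed linear function $\theta^\top\phi_t$ of the features. By monotonicity it has the same sign as $\Delta_t-p_t$, so the sum in Lemma 1 has almost no cancellation. This confines $\theta$ to the ellipsoid $\|\theta\|_A^2\le\beta$, which is centered at the origin. The ellipsoid in turn bounds the discrepancy on a new round.

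The grid error on round $t$ is about $\rho|p_t|$. It stays harmless because the query rule keeps $\sum_tp_t^2$ polylogarithmic in $n$.

**Theorem 2** *Suppose that the link satisfies (2). With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$ and all $\varepsilon>0$,*

$$R_T\le\varepsilon T_\varepsilon+O\Big(\frac{\kappa\,\Gamma_T}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{\kappa^2\,\Gamma_T^2}{\varepsilon^2}\Big),$$

*where $\Gamma_T=dL_T+\kappa^2L_T^2+\log(1/\delta)$.*

We always have $L_T\le\log(T+2)$. Moreover, if $T_\varepsilon$ stays bounded for some $\varepsilon>0$, then the second inequality forces $N_T$ to stay bounded, and the first then does the same for $R_T$.

To set up the proof, extend $\sigma$ to $\mathbb R$ with slope $\mu$ and let $g=\mu\sigma^{-1}$. Then $g(0)=0$, the difference quotients of $g$ lie in $[1,\kappa]$, and $g(\Delta_t)=\mu z_t$. Also $\mu\le\kappa$, because $\mu/\kappa\le\sigma(1)\le1$.

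Let $\mathbf s\in[1,\kappa]^{2m}$ list the average slopes of $g$ on the cells. Then $\bar g(p)=\mathbf s^\top\psi(p)$ interpolates $g$ linearly between the nodes. Put $\theta=(\mu\mathbf u,-\mathbf s)$ and $\tilde p_t=g^{-1}(\bar g(p_t))$. The point $\tilde p_t$ lies in the same cell as $p_t$ and has the same sign, and

$$e_t:=\theta^\top\phi_t=g(\Delta_t)-\bar g(p_t)=g(\Delta_t)-g(\tilde p_t).\tag{4}$$

The proof has three steps. Lemma 3 collects deterministic bounds, Lemma 4 places $\theta$ in the ellipsoid, and Lemma 5 derives the guarantees for one epoch.

**Lemma 3** *We have $\sum_tp_t^2\le2\beta\Gamma$ and $\|\theta\|^2\le\kappa^2\Gamma$. Both $\sum_t(p_t-\tilde p_t)^2$ and $\log|A|+2\log(1/\delta_\ell)$ are at most $\Gamma$.*

**Proof** Let $\Lambda=\log|A|$ and $H=\sum_th(p_t)^2$. On a queried round, let $r=\|\phi_t\|^2_{A^{-1}}$ before the update. Then $p_t^2\le\beta\min\{1,r\}\le2\beta\log(1+r)$, and $\log(1+r)$ is the increase of $\Lambda$. Hence $\sum_tp_t^2\le2\beta\Lambda$, and (3) gives

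$$H\le\frac{2(1+36\kappa^2\Gamma\Lambda)}{81\kappa^2\Gamma}\le\Lambda+1.\tag{5}$$

By Fischer's inequality, $|A|$ is at most the product of the determinants of its two diagonal blocks. The $\mathbf x$ block has log-determinant at most $d\log(1+n)\le d\ell$.

For the $\psi$ block, let $U$ be the linear map that replaces $\psi_i$ by $\psi_i-(h_i/h_{i+1})\psi_{i+1}$ for $1\le i<m$, and acts in the same way on the negative cells. Then $|U|=1$ and $\operatorname{tr}(UU^\top)\le4m$. If $p=a_{i-1}+\lambda h_i$ with $\lambda\in[0,1]$, the only possibly nonzero entries of $U\psi(p)$ are $\lambda h_i$ and, for $i>1$, $(1-\lambda)h_{i-1}$. Thus $\|U\psi(p)\|\le h(p)$, and the same holds for negative $p$.

Multiply the block by $U$ on the left and $U^\top$ on the right, and apply the AM–GM inequality to the eigenvalues. This bounds its log-determinant by

$$2m\log\Big(2+\frac H{2m}\Big)\le2m\log2+\frac H2.$$

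Together with (5), this gives $\Lambda\le2d\ell+3m+1$. By (3),

$$3m\le3+30\kappa\ell\sqrt\Gamma\le3+450\kappa^2\ell^2+\Gamma/2.$$

The definition of $\Gamma$ now gives $2d\ell+3m+2+2\log(1/\delta_\ell)\le\Gamma$. All four claims follow, using $|p_t-\tilde p_t|\le h(p_t)$ and $\|\theta\|^2\le\kappa^2(1+2m)$. ∎

**Lemma 4** *On the event of Lemma 1, $\|\theta\|_A^2\le\beta$ and $\sum_t(\Delta_t-\tilde p_t)^2\le17\kappa\Gamma$.*

**Proof** Let $E=\|\theta\|_A^2=\|\theta\|^2+\sum_te_t^2$ and $S=\sum_t(\Delta_t-\tilde p_t)e_t$. By (4) and the bounds on the slopes of $g$,

$$\sum_t(\Delta_t-\tilde p_t)^2\le S,\qquad\sum_te_t^2\le\kappa S.$$

Lemmas 1 and 3 and the Cauchy–Schwarz inequality give

$$S=\sum_t(\Delta_t-p_t)e_t+\sum_t(p_t-\tilde p_t)e_t\le4\sqrt{\Gamma E}.$$

Hence $E\le\kappa^2\Gamma+4\kappa\sqrt{\Gamma E}$, so $\sqrt E\le(2+\sqrt5)\kappa\sqrt\Gamma$. This yields $E\le18\kappa^2\Gamma$ and $S\le17\kappa\Gamma$. ∎

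**Lemma 5** *On the event of Lemma 1, unqueried rounds incur no regret. If $k_\varepsilon$ rounds of the epoch have $|\Delta_t|\le\varepsilon$, then the regret of the epoch is at most $\varepsilon k_\varepsilon+17\kappa\Gamma/\varepsilon$, and its number of queries is at most $k_\varepsilon+162\kappa^2\Gamma^2/\varepsilon^2$.*

**Proof** On an unqueried round,

$$|g(\Delta_t)-\bar g(p_t)|\le\|\theta\|_A\|\phi_t\|_{A^{-1}}<|p_t|\le|\bar g(p_t)|,$$

so $\Delta_t$ has the sign of $p_t$.

On a queried round with $\hat y_t\Delta_t<0$ we have $\tilde p_t\Delta_t\le0$. If also $|\Delta_t|>\varepsilon$, then $|\Delta_t|\le(\Delta_t-\tilde p_t)^2/\varepsilon$. Summing and applying Lemma 4 gives the regret bound.

Finally, write $\Delta_t=p_t+(\tilde p_t-p_t)+(\Delta_t-\tilde p_t)$. Lemmas 3 and 4 give

$$\sum_t\Delta_t^2\le3(2\beta\Gamma+\Gamma+17\kappa\Gamma)\le162\kappa^2\Gamma^2.$$

Every queried round with $|\Delta_t|>\varepsilon$ contributes more than $\varepsilon^2$ to this sum. ∎

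**Proof of Theorem 2** The levels $\delta_\ell$ sum to at most $\delta$, so with probability $1-\delta$ Lemma 5 applies to every epoch. In each epoch $\Gamma=O(G(\ell))$, and $G$ at least doubles from one epoch to the next. The sums of $\Gamma$ and $\Gamma^2$ over the epochs begun by round $T$ are therefore $O(G(\ell))$ and $O(G(\ell)^2)$, where $\ell$ belongs to the last of them.

If $\ell=\ell_0$, then $G(\ell)\le G(2)+4\log(1/\delta)$. Otherwise the previous epoch was completed, so $2^{\ell/2}\le N_T$. In both cases $G(\ell)=O(\Gamma_T)$. The counts $k_\varepsilon$ add up to $T_\varepsilon$. ∎

**Remark 6** *When $\kappa=1$, the term $\kappa^2L_T^2$ can be dropped. Use only the nodes $-1,0,1$, and set $\Gamma=(d+2)\ell+2\log(1/\delta_\ell)$ and $G(\ell)=d\ell$. Then $\tilde p_t=p_t$, $\log|A|\le(d+2)\ell$ and $\|\theta\|^2\le3$. Lemma 3 therefore holds, and the rest of the proof is unchanged. This recovers (1) in every dimension, with $L_T$ in place of $\log T$.*

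### 2.4 A Lower Bound

The leading query term in Theorem 2 is proportional to $\kappa^2/\varepsilon^2$. This factor is needed even if the link and the instances are announced in advance. The proof, in Appendix B, uses a star-shaped family of alternatives, as in Hanneke and Yang (2015) and Sekhari et al. (2023).

**Theorem 7** *There is an absolute constant $C$ such that the following holds. Let $\kappa\ge1$, $0<\varepsilon\le1/10$, $d\ge C\log(2\kappa)$ and $M=\lceil\kappa^2\rceil(d-1)$, and let $T$ be a multiple of $M$. There exist a link satisfying (2), a fixed instance sequence, and vectors $\mathbf u_0,\dots,\mathbf u_M$, each giving $T_\varepsilon=0$, with this property. Suppose that a learner, possibly randomized, satisfies*

- *$R_T\le\varepsilon T/(2M)$ with probability at least $3/4$ under each of $\mathbf u_1,\dots,\mathbf u_M$, and*
- *both $R_T\le\varepsilon T/(2M)$ and $N_T\le N$ with probability at least $3/4$ under $\mathbf u_0$.*

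*Then $N\ge\kappa^2(d-1)/(192\varepsilon^2)$.*

Taking $\kappa$ exponential in $d$ shows that monotonicity of the link alone permits no polynomial query bound. In addition, the labels under $\mathbf u_0$ in the construction are also those of a linear teacher. A learner that guards against condition number $\kappa$ thus pays for it even when the teacher is linear. This is why our algorithms take $\kappa$ as an input.

### 2.5 Related Work

For a class $\mathcal G$ of regression functions, Sekhari et al. (2023) obtain

$$R_T=\tilde O\Big(\varepsilon T_\varepsilon+\frac{\operatorname{Reg}(\mathcal G;T)}\varepsilon\Big),\qquad N_T=\tilde O\Big(T_\varepsilon+\frac{\operatorname{Reg}(\mathcal G;T)\,\mathfrak E}{\varepsilon^2}\Big).$$

Here $\operatorname{Reg}$ is the regret of an online regression oracle, $\mathfrak E$ is an eluder dimension, and $\tilde O$ hides logarithmic factors.

With a known, well-conditioned link, this has the form (1). An unknown link must be absorbed into $\mathcal G$. For any fixed $\kappa>1$, the class then contains a one-dimensional Lipschitz regression problem. The minimax squared error of that problem has order $T^{-2/3}$ (Tsybakov, 2009), so $\operatorname{Reg}(\mathcal G;T)$ has order at least $T^{1/3}$. Their query rule also requires an optimization over $\mathcal G$, which is not convex.

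The table compares the guarantees for an unknown link, with $d$, $\kappa$ and $\delta$ fixed. The middle column assumes the most favorable oracle. Logarithmic factors are omitted from the powers of $T$.

| Margin condition | Sekhari et al. (2023): $R_T$, $N_T$ | Theorem 2: $R_T$, $N_T$ |
|---|---|---|
| $T_\varepsilon\le T\varepsilon^\alpha$ for all $\varepsilon$ | $T^{\frac{\alpha+4}{3\alpha+6}}$, $\ T^{\frac{\alpha+6}{3\alpha+6}}$ | $T^{\frac1{\alpha+2}}$, $\ T^{\frac2{\alpha+2}}$ |
| $T_\varepsilon=0$ for a fixed $\varepsilon$ | $T^{1/3}$, $\ T^{1/3}$ | both bounded |

## 3. The General Case

Condition (2) excludes a teacher who merely guesses until the evidence passes a threshold. It also excludes a teacher whose reliability rises like $\sqrt{|z|}$. We now assume only that, for a known $\kappa\ge1$,

$$z\sigma(z)\ge0\quad\text{and}\quad|\sigma(\lambda z)|\ge\lambda^{1/\kappa}|\sigma(z)|\qquad\text{whenever }\lambda\ge1,\ |\lambda z|\le1.\tag{6}$$

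Condition (2) implies (6) with the same $\kappa$, since it gives $\sigma(\lambda z)/\sigma(z)\ge1+(\lambda-1)/\kappa\ge\lambda^{1/\kappa}$. Other examples are $\operatorname{sgn}(z)|z|^r$ for every $r\ge1/\kappa$, and $z\,\mathbb 1\{|z|\ge1/2\}$ with $\kappa=1$.

For the last link, the eluder dimension is exponential in $d$ even if the link is known. Indeed, there are exponentially many nearly orthogonal unit vectors $\mathbf v_i$, and they satisfy $\sigma(\mathbf v_i^\top\mathbf v_j)=\mathbb 1\{i=j\}$.

### 3.1 Algorithm

Two difficulties arise. The inverse link may have a different scale at each level of $p$, and a few instances with large $|z_t|$ may dominate $\|\theta\|_A$. We address the first by keeping several ellipsoids, and the second by capping the influence of each round.

The epochs now use $\ell=1,2,3,\dots$. In each epoch, set

$$K=\lceil\kappa\ell\rceil,\qquad\Gamma=18K^2(d+3)+(2000K^3)^2+4\log(1/\delta_\ell),\qquad\rho=\frac1{100\kappa\sqrt\Gamma}.$$

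Node $i$ has the feature vector $\Phi_{t,i}=2^K\sqrt{2m+2}\,(\mathbf x_t,\mathbf e_i)$, where $\mathbf e_{-m},\dots,\mathbf e_m$ is the standard basis of $\mathbb R^{2m+1}$. Let $q_i(p)$ be the weights that express $p$ as a convex combination of the endpoints of its cell.

A *monitor* has a scale $\gamma\in(0,1]$, a cap $c=\gamma/(64\kappa\sqrt\Gamma)$, and a matrix $B$, initially $I$. In each round some nodes are *active* for the monitor. An active node receives the weight

$$\omega_{t,i}=\min\{1,\ c/\|\Phi_{t,i}\|_{B^{-1}}\},$$

and the other nodes receive weight $0$. An active node is *accepted* if its weight is $1$ and *capped* otherwise. There are two kinds of monitors.

- **Band monitors** certify signs. There is one for each $s\in\{-1,+1\}$ and $0\le k<K$. Its scale is $\gamma=2^{-k/\kappa}$, and its active nodes are those with $2^{-1/\kappa}\gamma<sa_i\le\gamma$.
- **Cascade monitors** keep the margins of queried rounds small. Let $n_j=2^{-j}n$ and $\gamma_j=2^9\kappa\Gamma/\sqrt{n_j}$, and let $J\le\ell$ be the least $j\ge0$ with $\gamma_j>1$. For $0\le j<J$, cascade monitor $j$ has scale $\gamma_j$. Its active nodes are those with $|a_i|\le\gamma_j/2$ that no earlier cascade monitor accepts in the current round.

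> **Algorithm 2: Link-Free Sampler, general version (one epoch)**
>
> **repeat** until $2^\ell$ labels have been queried:
> 1. Receive $\mathbf x_t$ and compute the weights of all monitors.
> 2. If some band monitor accepts a node, predict $\operatorname{sgn}(a_i)$ for the first such node $i$, and end the round without a query.
> 3. Otherwise, let $\phi_t(p)$ be the concatenation, over all monitors, of $\sum_iq_i(p)\,\omega_{t,i}\Phi_{t,i}$. Obtain $p_t$ from the forecaster and predict $\operatorname{sgn}(p_t)$.
> 4. Query $y_t$ and update the forecaster. With $q_{t,i}=q_i(p_t)$, each monitor adds $\sum_iq_{t,i}\,\omega_{t,i}^2\Phi_{t,i}\Phi_{t,i}^\top$ to its matrix.

The algorithm is deterministic. The number of arithmetic operations per round is polynomial in $d$, $\kappa$, $\ell$ and $\log(1/\delta)$.

### 3.2 Analysis

**Theorem 8** *Suppose that the link satisfies (6), and let $\Gamma'_T=\kappa^2dL_T^2+\kappa^6L_T^6+\log(1/\delta)$.*

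*(i) With probability at least $1-\delta$, Algorithm 2 incurs no regret on unqueried rounds, and for all $T\geq1$ and $\varepsilon>0$,*

$$N_T\le2T_\varepsilon+O\Big(\frac{(\kappa\Gamma'_T)^2}{\varepsilon^2}\Big),\qquad R_T\le\varepsilon T_\varepsilon+O\Big(\frac{(\kappa\Gamma'_T)^2}\varepsilon\Big).$$

*(ii) Suppose that the predictions on queried rounds are made by the randomized rule of Appendix C, whose running time is exponential in $d$. Then with probability at least $1-3\delta$, the conclusions of (i) hold and, for all $T\geq1$ and $\varepsilon>0$,*

$$R_T\le\varepsilon T_\varepsilon+O\Big(\frac{\kappa dL_T+\log(1/\delta)}\varepsilon\Big).$$

For fixed $\kappa$, part (ii) gives both bounds in (1), up to constant and logarithmic factors, for the whole class (6). Part (i) runs in polynomial time and loses a factor of about $d$ in the regret.

Condition (6) implies that $\sigma$ is nondecreasing and that $|\sigma(z)|\le|z|^{1/\kappa}$. We extend $\sigma$ by $\operatorname{sgn}(z)|z|^{1/\kappa}$ for $|z|>1$, which preserves these facts and the growth condition. For $a>0$, we now define

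$$g(a)=\inf\{z:\sigma(z)\ge a\},\qquad g(-a)=\sup\{z:\sigma(z)\le-a\}.$$

Lemma 9 describes $g$, and Lemma 10 collects the properties common to all monitors. Lemmas 11 and 12 then treat unqueried and queried rounds, respectively.

**Lemma 9** *Let $a>0$ and $\lambda\ge1$. Then $a^\kappa\le g(a)\le g(\lambda a)\le\lambda^\kappa g(a)$. For any $z$, with $\tau=z/g(a)$,*

$$(\sigma(z)-a)(\tau-1)\ge0,\qquad|\sigma(z)-a|\ge\frac a{2\kappa}\min\{1,|\tau-1|\}.$$

*The mirror images of these statements hold for negative $a$.*

**Proof** The first inequality follows from $|\sigma(z)|\le|z|^{1/\kappa}$, and the second is immediate. The third holds because $\sigma(z)\ge a$ implies $\sigma(\lambda^\kappa z)\ge\lambda a$.

If $\tau>1$, apply (6) to $z$ and a point decreasing to $g(a)$. This gives $\sigma(z)\ge a\tau^{1/\kappa}\ge a(1+\kappa^{-1}\log\tau)$, and $\log\tau\ge\frac12\min\{1,\tau-1\}$. If $0<\tau<1$, a point increasing to $g(a)$ gives $\sigma(z)\le a\tau^{1/\kappa}\le a(1-(1-\tau)/\kappa)$. If $\tau\le0$, then $\sigma(z)\le0$. The case $\tau=1$ is trivial. ∎

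We call $q_{t,i}$ the *mass* of the pair $(t,i)$. Each queried round has total mass one.

**Lemma 10** *The following hold throughout an epoch.*

*(i) The sum of $\log|B|$ over all monitors is at most $\Gamma-2\log(1/\delta_\ell)$.*

*(ii) The pairs capped by a monitor have total mass at most $2c^{-2}\log|B|$.*

*(iii) $1+\sum_{t,i}q_{t,i}a_i^2\le2^{14}\kappa^2\Gamma^2$.*

*(iv) On the event of Lemma 1, for every monitor and every $\theta$,*

$$\sum_{t,i}q_{t,i}\,\omega_{t,i}(\Delta_t-a_i)\,\theta^\top\Phi_{t,i}\le4\sqrt\Gamma\,\|\theta\|_B.$$

**Proof** (i) Each $B$ has dimension $d+2m+1$ and average eigenvalue at most $1+2n4^K\le e^{3K}$. There are at most $3K$ monitors, and $m\le1+101K\sqrt\Gamma$ by (3). The sum is thus at most

$$9K^2(d+3)+1818K^3\sqrt\Gamma\le9K^2(d+3)+\tfrac12(2000K^3)^2+\tfrac12\Gamma=\Gamma-2\log(1/\delta_\ell).$$

(ii) Suppose that a round has capped mass $v\le1$ and adds the matrix $D$ to $B$. Then $\operatorname{tr}(B^{-1}D)\ge c^2v$. Hence $\log|B|$ increases by at least $\log(1+c^2v)\ge c^2v/2$.

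(iii) Nodes with $|a_i|\le2^{-K/\kappa}\le1/n$ contribute at most $1$ in total. Every other node is active for exactly one band monitor, which caps it on every queried round. By (i) and (ii), these nodes contribute at most

$$\sum_{\text{bands}}2(\gamma/c)^2\log|B|\le2^{13}\kappa^2\Gamma^2.$$

(iv) By Jensen's inequality, the diagonal block of $A$ that belongs to a monitor is at most its matrix $B$ in the semidefinite order. Fischer's inequality and (i) then give $\log|A|+2\log(1/\delta_\ell)\le\Gamma$. Apply Lemma 1 to $\theta$ padded with zeros to obtain

$$\sum_{t,i}q_{t,i}\,\omega_{t,i}(\Delta_t-p_t)\,\theta^\top\Phi_{t,i}\le3\sqrt\Gamma\,\|\theta\|_B.$$

Next, $p_t^2\le\sum_iq_{t,i}a_i^2$, so (3) and (iii) give

$$\sum_{t,i}q_{t,i}(p_t-a_i)^2\le\tfrac14\sum_th(p_t)^2\le2^{13}\rho^2\kappa^2\Gamma^2\le\Gamma.$$

By Cauchy–Schwarz, replacing $p_t$ with $a_i$ therefore costs at most $\sqrt\Gamma\|\theta\|_B$. ∎

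Since $B$ only grows, the definition of the weights also gives, for all past and current pairs,

$$\omega_{t,i}\,|\theta^\top\Phi_{t,i}|\le c\,\|\theta\|_B.\tag{7}$$

**Lemma 11** *On the event of Lemma 1, unqueried rounds incur no regret.*

**Proof** By symmetry, it suffices to consider a band monitor with $s=+1$. Let $\zeta=g(\gamma)$. By Lemma 9, $\zeta\ge2^{-K}$, and the active nodes satisfy $a_i\ge\gamma/2$ and $\zeta/2\le g(a_i)\le\zeta$. By the scaling of $\Phi_{t,i}$, there is a vector $\theta$ with $\|\theta\|\le1$ such that, for every active node,

$$\theta^\top\Phi_{t,i}=e_{t,i}:=\frac{z_t-g(a_i)}\zeta.$$

Let $E=\|\theta\|_B^2$ and $X=c\sqrt E$. Lemma 9 and (7) give, respectively,

$$(\Delta_t-a_i)e_{t,i}\ge\frac\gamma{4\kappa}|e_{t,i}|\min\{1,|e_{t,i}|\},$$

$$\omega_{t,i}|e_{t,i}|\le\min\{X,|e_{t,i}|\}\le\max\{X,1\}\min\{1,|e_{t,i}|\}.$$

Combining these with Lemma 10 (iv), we get

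$$E\le1+\sum_{t,i}q_{t,i}\,\omega_{t,i}^2e_{t,i}^2\le1+\max\{X,1\}\cdot\frac{4\kappa}\gamma\cdot4\sqrt{\Gamma E}.$$

Multiplying by $c^2$ yields $X^2\le c^2+\frac14X\max\{X,1\}$. If $X\ge1/2$, this implies $X^2\le2c^2$, which is impossible because $c\le1/64$. Hence $X<1/2$ at all times.

When the monitor accepts node $i$, (7) therefore gives $|e_{t,i}|<1/2$. It follows that $z_t>g(a_i)-\zeta/2\ge0$, and so $\Delta_t\ge0$. ∎

**Lemma 12** *On the event of Lemma 1, $\sum_t|\Delta_t|\le9000\,\kappa\Gamma\sqrt n$.*

**Proof** Say that a pair *reaches* stage $j$ if none of the cascade monitors $0,\dots,j-1$ accepts it. We first show that the mass reaching stage $j\le J$ is at most $n_j$. This is clear for $j=0$. A pair that reaches stage $j+1$ either has $|a_i|>\gamma_j/2$ or is capped by monitor $j$. By Lemma 10 (i)–(iii), the mass of such pairs is at most

$$\frac{(2^{16}+2^{13})\kappa^2\Gamma^2}{\gamma_j^2}\le\frac{n_j}2.$$

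Now fix cascade monitor $j$. Put $\gamma=\gamma_j$ and $z_\pm=g(\pm\gamma)$, and define

$$f_t=\frac{2z_t-z_+-z_-}{z_+-z_-}.$$

Since $\gamma\ge1/n$, Lemma 9 gives $z_+\ge2^{-K}$ and $z_-\le-2^{-K}$. Hence there is a vector $\theta$ with $\|\theta\|\le1$ and $\theta^\top\Phi_{t,i}=f_t$ for all $i$.

Call a round *large* if $|\Delta_t|\ge\gamma$. On a large round, $|f_t|\ge1$ and $f_t$ has the sign of $\Delta_t$, so active nodes satisfy $(\Delta_t-a_i)f_t\ge|\Delta_tf_t|/2$. On any other round, $|f_t|\le1$, and active nodes satisfy $(\Delta_t-a_i)f_t\ge-3\gamma/2$. Let

$$Y=\sum_{t\text{ large}}\sum_iq_{t,i}\,\omega_{t,i}|\Delta_tf_t|,\qquad E=\|\theta\|_B^2.$$

The active pairs have mass at most $n_j$. By (7), $E\le1+n_j+c\sqrt E\,Y/\gamma$, and therefore $\sqrt E\le\sqrt{2n_j}+cY/\gamma$. Lemma 10 (iv) now gives

$$\frac Y2-\frac32\gamma n_j\le4\sqrt{\Gamma E}\le4\sqrt{2\Gamma n_j}+\frac Y{16}\le\frac{\gamma n_j}4+\frac Y{16}.$$

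Thus $Y\le4\gamma n_j$. The pairs accepted by monitor $j$ consequently contribute at most $\gamma_jn_j+Y\le5\gamma_jn_j$ to $\sum_{t,i}q_{t,i}|\Delta_t|$. The pairs that reach stage $J$ contribute at most $n_J\le\gamma_Jn_J$. Summing the geometric sequence $5\gamma_jn_j=2560\,\kappa\Gamma\sqrt n\,2^{-j/2}$ proves the lemma. ∎

**Proof of Theorem 8 (i)** With probability $1-\delta$, the event of Lemma 1 holds in every epoch. The last epoch begun by round $T$ has $2^\ell\le N_T+2$. Summing Lemma 12 over the epochs gives

$$\sum_{t=1}^TZ_t|\Delta_t|\le Q\sqrt{N_T}\le\frac{\varepsilon N_T}2+\frac{Q^2}{2\varepsilon},\qquad\text{where }Q=O(\kappa\Gamma'_T).$$

The left side is at least $\varepsilon(N_T-T_\varepsilon)$, so $N_T\le2T_\varepsilon+Q^2/\varepsilon^2$. By Lemma 11, the left side is also at least $R_T$, so $R_T\le\varepsilon T_\varepsilon+Q^2/\varepsilon$. ∎

This proof does not depend on how predictions are made on queried rounds. Appendix C uses that freedom to prove part (ii).

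## 4. Conclusions and Open Questions

Selective sampling against an adaptive adversary does not require a formula for the teacher's noise. A bound on the condition number of the link gives the rates of the linear model at a comparable computational cost. A lower bound on the relative growth of the link is already enough for the query rate.

Several questions remain. We do not know whether the regret in Theorem 8 (ii) can be attained in polynomial time. The powers of $\kappa$ and $L_T$ in Theorem 8 (i) are probably not the best possible. Theorem 7 concerns the factor $\kappa^2/\varepsilon^2$ and does not account for the second factor of $d$ in our query bounds. Finally, our results are finite-dimensional and concern one teacher, whereas Dekel et al. (2012) also treat kernels and multiple teachers.

## Appendix A.

**Proof of Lemma 1** In each of the three cases defining $p_t$, we have $(y_t-p_t)F(p_t)\le0$. Consider an update from $(A,\mathbf b)$ to $(A',\mathbf b')$, and let $r=\|\phi_t\|_{A^{-1}}^2$. Since $A'^{-1}\phi_t=A^{-1}\phi_t/(1+r)$,

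$$\|\mathbf b'\|^2_{A'^{-1}}=\|\mathbf b\|^2_{A'^{-1}}+\frac{2(y_t-p_t)F(p_t)}{1+r}+\frac{(y_t-p_t)^2r}{1+r}\le\|\mathbf b\|^2_{A^{-1}}+4\log(1+r).$$

Because $|A'|=(1+r)|A|$, induction gives $\|\mathbf b\|^2_{A^{-1}}\le4\log|A|$.

We now use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if the vectors $\phi_t$ are predictable, the scalars $\xi_t$ are conditionally centered and $1$-sub-Gaussian, and $A=I+\sum_t\phi_t\phi_t^\top$, then with probability at least $1-\delta_\ell$, at all times,

$$\Big\|\sum_t\xi_t\phi_t\Big\|^2_{A^{-1}}\le\log|A|+2\log(1/\delta_\ell).$$

We apply it to $\xi_t=y_t-\Delta_t$, which is $1$-sub-Gaussian by Hoeffding's lemma. The vectors are set to zero on unqueried rounds and outside the epoch. Since $\sum_t(\Delta_t-p_t)\phi_t=\mathbf b-\sum_t\xi_t\phi_t$, the triangle and Cauchy–Schwarz inequalities finish the proof. ∎

## Appendix B.

**Proof of Theorem 7** Let $\mathbf v_1,\dots,\mathbf v_M$ be the union of $\lceil\kappa^2\rceil$ independent, uniformly random orthonormal bases of $\mathbb R^{d-1}$. By the standard bound on spherical caps, two vectors from different bases have $|\mathbf v_i^\top\mathbf v_j|\ge1/4$ with probability at most $2e^{-(d-1)/32}$. For $C$ large enough, $M^2e^{-(d-1)/32}<1$. We can therefore fix the vectors so that

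$$|\mathbf v_i^\top\mathbf v_j|<\tfrac14\quad(i\ne j),\qquad\sum_{j=1}^M(\mathbf v_i^\top\mathbf v_j)^2=\lceil\kappa^2\rceil\le2\kappa^2.$$

Let $\sigma$ be odd and continuous, with slope $1$ on $[0,\varepsilon]$ and slope $1/\kappa$ on $[\varepsilon,1]$. The sequence presents each point $\mathbf x^{(i)}=(4\varepsilon,\mathbf v_i/2)$ exactly $T/M$ times. Put $\mathbf u_0=(1/2,\mathbf 0)$ and $\mathbf u_j=(1/2,-8\varepsilon\mathbf v_j)$. All of these vectors lie in the unit ball.

Under $\mathbf u_0$, every point has $z=2\varepsilon$. Under $\mathbf u_j$, the point $\mathbf x^{(j)}$ has $z=-2\varepsilon$, and every other point has $z=2\varepsilon-4\varepsilon\mathbf v_i^\top\mathbf v_j\in(\varepsilon,3\varepsilon)$. Hence $T_\varepsilon=0$ in all cases. Passing from $\mathbf u_0$ to $\mathbf u_j$ changes the expected label by at most $4\varepsilon$ at $\mathbf x^{(j)}$, and by $4\varepsilon|\mathbf v_i^\top\mathbf v_j|/\kappa$ at any other $\mathbf x^{(i)}$.

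Stop the learner if it is about to exceed $N$ queries, and let $P_j$ be the law of the stopped run under $\mathbf u_j$. Consider the event that the run is never stopped and that at least half of the predictions on $\mathbf x^{(j)}$ are $+1$. By the hypotheses, it has probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_j$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/2$.

The divergence between two labels with means $a,b\in[-1/2,1/2]$ is at most $(a-b)^2/(1-b^2)\le2(a-b)^2$. Let $\nu_i$ be the expected number of queries to $\mathbf x^{(i)}$ under $P_0$. By the chain rule,

$$\frac M2\le\sum_{j=1}^M\mathrm{KL}(P_0\|P_j)\le32\varepsilon^2\sum_i\nu_i\Big(1+\frac1{\kappa^2}\sum_{j\ne i}(\mathbf v_i^\top\mathbf v_j)^2\Big)\le96\varepsilon^2N.$$

Since $M\ge\kappa^2(d-1)$, the theorem follows. ∎

## Appendix C.

**Proof of Theorem 8 (ii)** We use the Prod update of Cesa-Bianchi et al. (2007), with a mixture of learning rates as in Koolen and van Erven (2015). The rule sees only queried rounds. It has its own epochs, which follow the schedule of Section 2.2 with $G(\ell)=\kappa d\ell$.

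In an epoch, let $\mathcal W$ be an $n^{-\kappa}$-net of the unit ball with $|\mathcal W|\le(3n^\kappa)^d$. Each pair $(\mathbf w,\eta)\in\mathcal W\times\{2^{-1},\dots,2^{-\ell}\}$ has a weight $W(\mathbf w,\eta)$, initially $1$. The rule draws a pair with probability proportional to $\eta W(\mathbf w,\eta)$ and predicts $\hat y_t=\operatorname{sgn}(\mathbf w^\top\mathbf x_t)$. It then multiplies each weight by $1+\eta D_t(\mathbf w)$, where

$$D_t(\mathbf w)=\tfrac12\,y_t\big(\operatorname{sgn}(\mathbf w^\top\mathbf x_t)-\hat y_t\big).$$

Given $\mathbf x_t$ and the past, the draw is independent of $y_t$. The choice of probabilities thus makes the total weight a nonnegative martingale. By Ville's inequality, it never exceeds $\ell|\mathcal W|/\delta_\ell$, except with probability $\delta_\ell$.

Let $\mathbf w^*$ be a net point nearest to $\mathbf u$. Put $y_t^*=\operatorname{sgn}(\mathbf w^{*\top}\mathbf x_t)$ and $\chi_t=\mathbb 1\{\hat y_t\ne y_t^*\}$, so that $D_t(\mathbf w^*)=\chi_ty_ty_t^*$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, the process

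$$\exp\Big(\eta\sum_t\chi_t(\Delta_ty_t^*-2\eta)\Big)\Big/W(\mathbf w^*,\eta)$$

is a nonnegative supermartingale for each $\eta$. Apply Ville's inequality to these $\ell$ processes as well. With probability at least $1-2\delta_\ell$, for all $\eta$ and at all times,

$$\sum_t\chi_t(\Delta_ty_t^*-2\eta)\le\frac V\eta,\qquad V=\log\frac{\ell^2|\mathcal W|}{\delta_\ell^2}=O(G(\ell)).$$

If $|\Delta_t|>1/n$, then $|z_t|>n^{-\kappa}$ and so $y_t^*=\operatorname{sgn}(\Delta_t)$. Hence the regret of the epoch is at most $1+\sum_t\chi_t|\Delta_t|$, and $\sum_t\chi_t(|\Delta_t|-2\eta)\le2+V/\eta$.

For $4/n\le\varepsilon\le1$, take the available learning rate $\eta\in(\varepsilon/8,\varepsilon/4]$. Then

$$|\Delta_t|\le\varepsilon\,\mathbb 1\{|\Delta_t|\le\varepsilon\}+2(|\Delta_t|-2\eta).$$

With $k_\varepsilon$ as in Lemma 5, the regret of the epoch is therefore at most $\varepsilon k_\varepsilon+(5+16V)/\varepsilon$. The same bound is trivial for $\varepsilon>1$. It also holds for $\varepsilon<4/n$, because the regret is at most $n$.

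We sum over epochs as in the proof of Theorem 2. By part (i), unqueried rounds add no regret. The total failure probability is at most $3\delta$. ∎
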